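\documentclass[graybox]{svmult}

\usepackage{amsmath,amssymb}
\usepackage[section]{algorithm}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title*{Compressive spectral collocation for Dirichlet problems: polynomial bases and the price of high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Compressive spectral collocation for Dirichlet problems}
\institute{}
\maketitle

\abstract{We study how many collocation points are needed to match the best $s$-term approximation error of the solution to a second-order Dirichlet problem on the $d$-dimensional cube, up to a constant factor and with probability at least $3/4$. The error is measured in $H^2$, and the operator is assumed to satisfy an $H^2$ a priori estimate. For Legendre or Chebyshev bases with $n$ modes per direction (using the Chebyshev-weighted norm in the latter case), we prove that $O(s\ln^7 n)$ random points and a convex program suffice in fixed dimension. The points have to be graded toward the boundary: for the Poisson equation on the square, the Legendre basis, and $s\le\sqrt n$, uniform subsampling of the Gauss grid needs at least a constant times $sn$ points with any decoder. For approximation on lower sets in high dimension, $d^4s^6$ points suffice for the Legendre basis and $d^4s^3$ for the sine basis, up to logarithms and the stability constant. We prove that the exponents $6$ and $3$ cannot be lowered in any bound polynomial in $d$ for this guarantee, even by adaptive methods. All bounds count collocation points, not arithmetic operations.}

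\section{Introduction}

Compressive Sensing (CS) recovers a sparse vector from a number of measurements that is nearly proportional to its sparsity. Brugiapaglia \cite{Bru} brought this principle to spectral collocation for Partial Differential Equations (PDEs). His method expands the solution of a Dirichlet problem on the cube in products of sines and enforces the equation at a few random grid points. He proved that about $2^ds$ points, up to logarithms, give the restricted isometry property of order $s$ when the diffusion coefficient is close to a constant.

Two limitations of this approach come from the boundary. The first concerns accuracy. However smooth the solution $u$ is, $s$ sine modes leave an $H^2$ error of order at least $s^{-1/2}$ unless $\Delta u$ vanishes on the boundary. Spectral methods avoid this barrier by using Legendre or Chebyshev polynomials, but these bases are badly conditioned in $H^2$, which obstructs the usual CS analysis. The second limitation is the factor $2^d$. Reducing it by means of smaller multi-index sets was proposed in \cite{Bru}, and later work achieved this for periodic boundary conditions. We address both limitations for the Dirichlet problem.

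\subsection{Main contributions}

We consider second-order operators with bounded coefficients that satisfy an $H^2$ a priori estimate with constant $\kappa$. These include all diffusion operators with a positive Lipschitz coefficient. We seek an $H^2$ error that is, with probability at least $3/4$, at most a constant times the best $s$-term error in the same norm.

\begin{enumerate}
\item Theorem~\ref{thm:poly} achieves this for the Legendre and Chebyshev bases with $n$ modes per direction, using $O(s\ln^7n)$ points for fixed $d$ and $\kappa$. In the Chebyshev case the norm carries the Chebyshev weight. If each basis function departs from the lowest mode in at most $r$ coordinates, the bound depends on $d$ through $\kappa^2d^{r+4}$ and logarithms.

\item Theorem~\ref{thm:lower-sets} treats approximation on lower sets. Up to logarithms, $\kappa^2d^4s^\gamma$ points suffice, where $\gamma=6$ for the Legendre basis and $\gamma=3$ for the sine basis of \cite{Bru}. For diffusion operators, $\kappa$ has a bound that does not involve $d$.

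\item Theorem~\ref{thm:sharp} shows that both exponents are optimal. Already for the Poisson equation, no method achieves the same guarantee with $O(d^As^{\gamma'})$ points if $\gamma'<\gamma$, whatever the value of $A$. The points may be chosen adaptively.

\item Theorem~\ref{thm:gauss} shows that the direct polynomial analogue of the sampling in \cite{Bru} fails. For the Poisson equation on the square, the Legendre basis, and $s\le\sqrt n$, uniform subsampling of the Gauss grid needs at least a constant times $sn$ points.
\end{enumerate}

The first result rests on the following observation. A derivative of a sparse Legendre or Chebyshev expansion has many nonzero coefficients, but they form a piecewise polynomial function of the \emph{mode number}. The derivative is therefore sparse in a wavelet basis built on the mode numbers. As functions of the space variable, these wavelets concentrate near the boundary, and their envelope determines where to sample.

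\subsection{Literature review}

Compressive collocation on the torus was developed in \cite{WB,BDKW}. The number of points there depends mildly on $d$, under conditions on the coefficients that make the images of the Fourier modes a bounded Riesz system. Sublinear-time solvers for periodic problems are given in \cite{GI}. The concentration inequality behind the Riesz system theory \cite{BDJR} is also our probabilistic tool.

Sparse polynomial recovery from values of the function itself is well understood; see \cite{RW} for Legendre expansions and \cite{ABW,CDTW} for lower sets. Gradient samples are treated in \cite{AS}, in Sturm--Liouville norms for which the derivatives remain orthogonal. In standard Sobolev norms, the lack of a tensor product Riesz basis of Legendre type is a known difficulty for adaptive spectral methods \cite{CSV}. We are not aware of an earlier near-linear bound for compressive collocation of a PDE in these bases, or of lower bounds like Theorems~\ref{thm:sharp} and~\ref{thm:gauss}.

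Several ingredients are borrowed. The wavelet construction follows \cite{ABCR}. Sampling according to an envelope is the local coherence principle of \cite{KW}, whose Fourier--Haar estimate is the model for Lemma~\ref{lem:wavelets}(ii). The decoder combines $\ell^1$-analysis \cite{CENR} with the square-root LASSO \cite{BCW,ABB}. The form of the guarantee is the instance optimality in probability of \cite{CDD}. The upper bound for lower sets uses growth estimates for Jacobi polynomials in the manner of \cite{Mig,CDTW}, and test functions with disjoint supports are a classical device for lower bounds \cite{Nov}.

\subsection{Outline of the paper}

Section~\ref{sec:CS} states the concentration inequality. Section~\ref{sec:method} describes the bases and the method. The upper bounds are proved in Section~\ref{sec:theory} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conclusions} lists open questions.

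\section{Elements of compressive sensing}
\label{sec:CS}

We write $[d]=\{1,\dots,d\}$ and denote the number of nonzero entries of a vector $y$ by $\|y\|_0$. The letters $c,C$ stand for positive constants, which are universal unless stated otherwise.

The following result is \cite[Theorem~1.1]{BDJR} with its accuracy parameter fixed to a small constant. It does not require the coordinates of the random vector to be uncorrelated.

\begin{theorem}
\label{thm:BDJR}
Let $Y_1,\dots,Y_m$ be independent copies of a random vector $Y\in\mathbb R^M$ with $\|Y\|_\infty\le K$. Let $T\subseteq\mathbb R^M$ satisfy $\|y\|_1\le R$ and $\mathbb E\langle y,Y\rangle^2=1$ for all $y\in T$, where $KR\ge2$. If $0<\varepsilon<1$ and
$$
m\ge C\,K^2R^2\big(\ln^2(KR)\ln(eM)+\ln(2/\varepsilon)\big),
$$
then, with probability at least $1-\varepsilon$,
$$
\frac1m\sum_{i=1}^m\langle y,Y_i\rangle^2\ge\frac14,\quad\forall y\in T.
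$$
\end{theorem}

\section{Compressive spectral collocation}
\label{sec:method}

Let $\Omega=(-1,1)^d$ with $d\ge2$. We consider the problem
\begin{equation}
\label{eq:pde}
\mathcal Lu:=\sum_{|\alpha|\le2}a_\alpha\,\partial^\alpha u=F\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
with bounded measurable coefficients. The sum has $J:=\binom{d+2}{2}$ terms.

\subsection{The spectral bases}

We use three univariate bases $\{\psi_j\}_{j\ge0}$, each with a probability density $\omega$ on $(-1,1)$. Set $\varphi(z):=\sqrt{1-z^2}$.
\begin{itemize}
\item \emph{Legendre:} $\omega=1/2$ and $\psi_j=P_j-P_{j+2}$, where $P_j$ is the Legendre polynomial.
\item \emph{Chebyshev:} $\omega=1/(\pi\varphi)$ and $\psi_j=P_j-P_{j+2}$, where $P_j=T_j$.
\item \emph{Sine:} $\omega=1/2$ and $\psi_j(z)=\sqrt2\sin\big((j+1)\pi(z+1)/2\big)$.
\end{itemize}
The first two are the standard bases for Dirichlet conditions \cite{CHQZ}, with $P_j(1)=1$. The third is the basis of \cite{Bru}, up to scaling.

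In $d$ variables, $\psi_j:=\psi_{j_1}\otimes\dots\otimes\psi_{j_d}$ and $\omega$ is the product density. We write $\|\cdot\|$ for the $L^2_\omega$ norm and define
$$
\|w\|_H^2:=\sum_{|\alpha|\le2}\|\partial^\alpha w\|^2,\qquad X:=\{w\in H_0^1(\Omega):\|w\|_H<\infty\}.
$$
The normalized lowest univariate mode is $\beta:=\psi_0/\|\psi_0\|$.

We consider two sparsity models. For $n\ge2$ and $1\le r\le d$, let
$$
\Lambda_{n,r}:=\{j\in\{0,\dots,n-1\}^d:\|j\|_0\le r\},
$$
and let $\Sigma_{s,n,r}$ consist of all combinations of at most $s$ functions $\psi_j$ with $j\in\Lambda_{n,r}$. The choice $r=d$ gives the tensor product set of \cite{Bru}. A set of multi-indices is \emph{lower} if it contains, with each $j$, every $k\le j$. Let $\Sigma_s^{\rm low}$ consist of all expansions supported on a lower set with at most $s$ elements.

\begin{definition}
\label{def:optimal}
Let $\sigma(u,\Sigma):=\min_{v\in\Sigma}\|u-v\|_H$. A randomized method that computes $\hat u$ from point values of $F=\mathcal Lu$ is \emph{$C_0$-optimal for $\Sigma$} if
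$$
\mathbb P\big\{\|u-\hat u\|_H\le C_0\,\sigma(u,\Sigma)\big\}\ge\tfrac34,\quad\forall u\in X.
$$
\end{definition}

The next two examples show why polynomial bases are desirable and why they are difficult.

\begin{example}
Let $u\in X$ be smooth on $\overline\Omega$, and suppose that $\Delta u$ does not vanish identically on the face $z_1=1$. Some sine coefficient $g(z_1)$ of $\Delta u(z_1,\cdot)$ then has $g(1)\ne0$. Integration by parts shows that the $j$-th sine coefficient of $g$ is
$$
c\,\frac{g(-1)+(-1)^jg(1)}{j+1}+O(j^{-2}).
$$
The leading term is nonzero for at least one parity of $j$. Hence every $s$-term sine expansion has $H^2$ error at least $c(u)s^{-1/2}$. This applies to $u=(1-z_1^2)^2(1-z_2^2)^2$, the test solution of \cite{Bru}, which has four terms in either polynomial basis.
\end{example}

\begin{example}
\label{ex:parallel}
In the Legendre case, $f_j:=\psi_{j-1}/(2j+1)$ satisfies
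\begin{equation}
\label{eq:fj}
f_j=\frac{\varphi^2P_j'}{j(j+1)},\qquad f_j'=-P_j,\qquad \|f_j''\|^2=\frac{j(j+1)}2,\qquad\|f_{j+2}''-f_j''\|^2=2j+3.
\end{equation}
Thus the Laplacians of $f_j\otimes\psi_0$ and $f_{j+2}\otimes\psi_0$ have correlation $1-O(1/j)$. No scaling turns $\{\Delta\psi_j\}$ into a Riesz system with constants independent of $n$, even on $2$-sparse vectors.
\end{example}

\subsection{The compressive approach}

Let $V\subset X$ be a finite-dimensional trial space. We assume that, after \eqref{eq:pde} is divided by a constant,
\begin{equation}
\label{eq:stab}
|a_\alpha|\le1,\qquad\|\mathcal Lw\|\le\|w\|_H\ \ \forall w\in X,\qquad\|w\|_H\le\kappa\|\mathcal Lw\|\ \ \forall w\in V.
\end{equation}
Only the last inequality is a restriction.

The method promotes sparsity of each derivative of the solution in its own basis. For every $|\alpha|\le2$, choose a finite $L^2_\omega$-orthonormal system $\mathcal D_\alpha$ whose span contains $\partial^\alpha V$, and set
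$$
\Theta w:=\big(\langle\partial^\alpha w,h\rangle\big)_{|\alpha|\le2,\ h\in\mathcal D_\alpha}\in\mathbb R^M,\qquad M:=\sum_{|\alpha|\le2}|\mathcal D_\alpha|.
$$
Then $\|\Theta w\|_2=\|w\|_H$ on $V$, regardless of the conditioning of $\{\psi_j\}$. Choose also a positive probability density $\rho$ on $\Omega$ and a number $K$ such that
\begin{equation}
\label{eq:envelope}
h^2\omega\le K^2\rho,\quad\forall h\in\mathcal D_\alpha,\ \forall|\alpha|\le2.
\end{equation}

\begin{algorithm}
\normalsize
\textbf{Inputs:} $V$, $\Theta$, $\rho$, $\kappa$, a sparsity level $S\ge1$, and a number of points $m$.

\textbf{Procedure:}
\begin{enumerate}
\item Draw $t_1,\dots,t_m$ independently with density $\rho$, and define
$$
\|g\|_m^2:=\frac1m\sum_{i=1}^m\frac{\omega(t_i)}{\rho(t_i)}\,g(t_i)^2.
$$
\item With $\lambda:=1/(8\kappa\sqrt S)$, compute
$$
\hat u\in\arg\min_{w\in V}\ \lambda\|\Theta w\|_1+\|\mathcal Lw-F\|_m.
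$$
\end{enumerate}
\textbf{Output:} the approximation $\hat u\in V$.
\caption{\label{alg}Compressive collocation with sparse derivatives}
\end{algorithm}

Step 2 of Algorithm~\ref{alg} is a second-order cone program that uses $F$ and the coefficients only at the points $t_i$. Its solution need not be $s$-sparse. Three questions remain.
\begin{enumerate}
\item[(i)] Which operators satisfy \eqref{eq:stab}?
\item[(ii)] Which systems $\mathcal D_\alpha$ keep both $K$ and the sparsity of $\Theta v$ small?
\item[(iii)] Could another method, or a more familiar set of points, do as well or better?
\end{enumerate}
Section~\ref{sec:theory} answers the first two, and Section~\ref{sec:lower} addresses the third.

\section{Theoretical analysis}
\label{sec:theory}

\subsection{Stability and recovery guarantees}

Condition \eqref{eq:stab} follows from classical elliptic estimates. We include the argument to make the dependence on $d$ and the role of the weight explicit.

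\begin{proposition}
\label{prop:stab}
Let $\eta$ be Lipschitz, with $0<\eta_{\min}\le\eta\le\eta_{\max}$ and $|\nabla\eta|\le G$ in the Euclidean norm.
\begin{enumerate}
\item[(i)] In the Legendre and sine cases, $\mathcal L=-\nabla\cdot(\eta\nabla)$ satisfies \eqref{eq:stab} with
$$
\kappa=3(\eta_{\max}+G)^2/\eta_{\min}^2.
$$
\item[(ii)] Let $\mathcal L=-\nabla\cdot(\eta\nabla)+b\cdot\nabla+b_0$, with $b,b_0$ bounded, be injective on $H^2(\Omega)\cap H^1_0(\Omega)$. In all three cases, \eqref{eq:stab} holds for every $V\subset\spn\{\psi_j\}$, with $\kappa$ depending only on $\mathcal L$ and $d$.
\end{enumerate}
\end{proposition}

\begin{proof}
First let $\omega$ be constant. Expanding $w\in X$ in sines gives
$$
\sum_{k,l}\|\partial_k\partial_lw\|^2=\|\Delta w\|^2,\qquad\|w\|\le\|\nabla w\|\le\|\Delta w\|.
$$
Hence $\|\Delta w\|/\sqrt2\le\|w\|_H\le\sqrt3\|\Delta w\|$. In (i), testing with $w$ gives $\eta_{\min}\|\nabla w\|\le\|\mathcal Lw\|$, so
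$$
\eta_{\min}\|\Delta w\|\le\|\mathcal Lw\|+G\|\nabla w\|\le(1+G/\eta_{\min})\|\mathcal Lw\|.
$$
Dividing the equation by $\sqrt2\eta_{\max}+G$ proves (i).

In (ii), constants may depend on $\mathcal L$ and $d$. For constant $\omega$ we have
\begin{equation}
\label{eq:garding}
\|w\|_H\le C\big(\|\mathcal Lw\|+\|\nabla w\|+\|w\|\big).
\end{equation}
Injectivity and the compact embedding of $H^2$ in $H^1$ allow us to drop the last two terms.

Now consider the Chebyshev case, with $w\in V$. Extend $w$ by odd reflections and $\omega$ by even reflections across the faces of $\Omega$. The extension of $w$ is locally in $W^{2,\infty}$. The extended weight is a product of univariate $A_2$ weights, so it belongs to $A_2(\mathbb R^d)$, and the Riesz transforms are bounded for it \cite{CF}. Apply them to the Laplacian of the extension times a smooth cutoff equal to one on $\Omega$. This bounds $\|w\|_H$ by $C(\|\Delta w\|+\|\nabla w\|+\|w\|)$, which gives \eqref{eq:garding} in the weighted norms.

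By the univariate Sobolev inequality, the integral of $g^2\omega$ over the slab $1-|z_k|<\delta$ is at most $C\sqrt\delta\,(\|g\|^2+\|\partial_kg\|^2)$. Outside these slabs $\omega$ is bounded. Taking $g=w$ and $g=\partial_lw$, we find
$$
\|\nabla w\|+\|w\|\le C\delta^{1/4}\|w\|_H+C_\delta\|w\|_{H^1(\Omega)}.
$$
For small $\delta$, the first term is absorbed in \eqref{eq:garding}. The second is at most $C\|\mathcal Lw\|$ by the unweighted estimate, since $\omega$ is bounded below. \hfill$\square$
\end{proof}

The next result reduces the analysis of Algorithm~\ref{alg} to estimating $K$, $S$, and $M$.

\begin{proposition}
\label{prop:recovery}
Assume \eqref{eq:stab} and \eqref{eq:envelope}. Let $\Sigma\subseteq V$ be a finite union of subspaces with $\|\Theta v\|_0\le S$ for all $v\in\Sigma$. Set $\Gamma_0:=16\kappa^2K^2S$, let $0<\varepsilon<1$, and suppose that
$$
m\ge C\,\Gamma_0\big(\ln^2(\Gamma_0)\ln(eM)+\ln(2/\varepsilon)\big).
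$$
Then Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] With probability at least $1-\varepsilon$, simultaneously for all $F$ and all $v\in\Sigma$,
$$
\|\hat u-v\|_H\le8\kappa\,\|\mathcal Lv-F\|_m.
$$
In particular, every solution in $\Sigma$ is recovered exactly.
\item[(b)] For each $u\in X$ and $0<\tau<1$, with probability at least $1-\varepsilon-\tau$,
$$
\|u-\hat u\|_H\le(1+8\kappa/\sqrt\tau)\,\sigma(u,\Sigma).
$$
In particular, the method is $24\kappa$-optimal for $\Sigma$ if $\varepsilon\le1/8$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $t$ have density $\rho$, and let $Y$ have coordinates $\sqrt{\omega(t)/\rho(t)}\,a_\alpha(t)h(t)$. Then $\|Y\|_\infty\le K$ and
$$
\langle\Theta w,Y\rangle=\sqrt{\omega(t)/\rho(t)}\,\mathcal Lw(t),\quad\forall w\in V.
$$
Apply Theorem~\ref{thm:BDJR} to
$$
T=\{\Theta w:w\in V,\ \|\mathcal Lw\|=1,\ \|\Theta w\|_1\le4\kappa\sqrt S\}.
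$$
On the resulting event, we claim that
\begin{equation}
\label{eq:coercive}
\lambda\|\Theta w\|_1+\|\mathcal Lw\|_m\ge\frac{\|w\|_H}{2\kappa},\quad\forall w\in V.
\end{equation}
If $\|\Theta w\|_1\ge4\sqrt S\|w\|_H$, the first term suffices. Otherwise, \eqref{eq:stab} shows that $\Theta w/\|\mathcal Lw\|\in T$, and so $\|\mathcal Lw\|_m\ge\|\mathcal Lw\|/2\ge\|w\|_H/(2\kappa)$.

Let $v\in\Sigma$ and $w=\hat u-v$. Splitting the coordinates according to the support of $\Theta v$ gives
$$
\|\Theta\hat u\|_1-\|\Theta v\|_1\ge\|\Theta w\|_1-2\sqrt S\|w\|_H.
$$
The minimality of $\hat u$ and the triangle inequality now imply
$$
\lambda\|\Theta w\|_1+\|\mathcal Lw\|_m\le2\|\mathcal Lv-F\|_m+\frac{\|w\|_H}{4\kappa}.
$$
Together with \eqref{eq:coercive}, this proves (a).

For (b), let $v$ be a best approximation to $u$ from $\Sigma$. It does not depend on the points, so $\mathbb E\|\mathcal Lv-F\|_m^2=\|\mathcal L(v-u)\|^2\le\sigma(u,\Sigma)^2$. Markov's inequality and (a) complete the proof. \hfill$\square$
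\end{proof}

\subsection{Wavelets in the mode number}

In this subsection the basis is Legendre or Chebyshev, and $\Pi_n$ is the space of univariate polynomials of degree at most $n$. Define
$$
b_k:=1/\|P_k\|,\qquad p_k:=b_kP_k,\qquad Q_k:=b_k^2P_k,\qquad R_j:=\sum_{0\le k<j,\ j-k\text{ odd}}Q_k.
$$
The $p_k$ are orthonormal and $\|Q_k\|=b_k$. In the Legendre case, $b_k^2=2k+1$, and the classical differentiation formulas \cite{CHQZ} read
\begin{equation}
\label{eq:diffL}
P_j'=R_j,\qquad P_j''=\sum_{k<j,\ j-k\text{ even}}\frac{j(j+1)-k(k+1)}2\,Q_k.
\end{equation}
In the Chebyshev case, $b_0^2=1$, $b_k^2=2$ for $k\ge1$, and
\begin{equation}
\label{eq:diffC}
P_j'=jR_j,\qquad P_j''=\sum_{k<j,\ j-k\text{ even}}\frac{j(j^2-k^2)}2\,Q_k.
\end{equation}
In both cases,
\begin{equation}
\label{eq:bernstein}
p_k^2\,\omega\le\frac{3}{\pi\varphi},\qquad R_j^2\,\omega\le\frac{Cb_j^2}{\varphi^3}.
\end{equation}
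For Chebyshev polynomials this follows from $|T_k|\le1$ and $R_j(\cos\theta)=\sin(j\theta)/\sin\theta$. For Legendre polynomials it follows from $\varphi P_k^2\le2/(\pi k)$ and $\varphi^3(P_j')^2\le Cj$; see \cite[Theorems~7.3.3 and~7.32.2]{Sze}.

\begin{lemma}
\label{lem:wavelets}
Let $n\ge2$ and $L:=\lceil\log_2(n+1)\rceil+1$. There is an $L^2_\omega$-orthonormal basis $\mathcal H$ of $\Pi_n$ with the following properties.
\begin{enumerate}
\item[(i)] For $j<n$, each of $\psi_j'$ and $\psi_j''$ is a combination of at most $6L$ elements of $\mathcal H$.
\item[(ii)] Every $h\in\mathcal H$ satisfies $h^2\omega\le C\varphi^{-1}\min(n,\varphi^{-1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
We build two binary trees. Their roots are the even and the odd integers in $\{0,\dots,n\}$. Each node is split into a lower and an upper half, with sizes differing by at most one, until only singletons remain. For a node $I$, let
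$$
E_I:=\Big\{\sum_{k\in I}q(k)Q_k:q\in\Pi_2\Big\}.
$$
If $I$ has children $I'$ and $I''$, then $E_{I'}\perp E_{I''}$ and $E_I\subseteq E_{I'}\oplus E_{I''}$. Let $W_I$ be the orthogonal complement of $E_I$ in this sum. Since $\dim E_I=\min(3,|I|)$, we have $\dim W_I\le3$. The leaf spaces span $\Pi_n$, so $\Pi_n$ is the orthogonal sum of the two root spaces and all the $W_I$. Let $\mathcal H$ be a union of orthonormal bases of these spaces.

To prove (i), let $g=P_j'$ or $g=P_j''$, with $j\le n+1$. By \eqref{eq:diffL}--\eqref{eq:diffC}, the coefficients of $g$ with respect to the $Q_k$ are supported on one parity. They agree with a polynomial in $\Pi_2$ up to some index $k_0$ and vanish beyond it. If $k_0\notin I$, the projection of $g$ onto $\spn\{Q_k:k\in I\}$ therefore belongs to $E_I$, which implies $g\perp W_I$. At most $L-1$ internal nodes contain $k_0$. Counting also one root space, $g$ has at most $3L$ nonzero coefficients in $\mathcal H$. This gives (i).

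Each $h\in\mathcal H$ is an orthogonal sum of at most two functions from spaces $E_I$. It thus suffices to prove (ii) for $f=\sum_{k\in I}q(k)Q_k$ with $\|f\|=1$. The Cauchy--Schwarz inequality and \eqref{eq:bernstein} give
\begin{equation}
\label{eq:short}
f^2\omega\le\sum_{k\in I}p_k^2\,\omega\le|I|/\varphi.
\end{equation}
This proves the bound $Cn/\varphi$, and also the bound $C/\varphi^2$ when $|I|<6$.

Suppose that $|I|\ge6$. Let $k_*:=\max I$ and $q_*:=\max_{k\in I}|q(k)|$. The largest $\lceil|I|/2\rceil$ elements of $I$ satisfy $b_k^2\ge b_{k_*}^2/2$. They contain at least $|I|/10$ disjoint triples, each with mutual distances at least $|I|/10$. By Lagrange interpolation, every such triple contains a point where $|q|\ge cq_*$. Consequently,
$$
1=\sum_{k\in I}q(k)^2b_k^2\ge c\,|I|\,q_*^2\,b_{k_*}^2.
$$
The sequence $(q(k))_{k\in I}$ has at most two monotone pieces, so its total variation is at most $4q_*$. Since $Q_k=R_{k+1}-R_{k-1}$, with $R_{-1}=R_0=0$, summation by parts gives $|f|\le6q_*\max_{j\le k_*+1}|R_j|$. By \eqref{eq:bernstein},
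\begin{equation}
\label{eq:long}
f^2\omega\le\frac{Cq_*^2b_{k_*}^2}{\varphi^3}\le\frac C{|I|\,\varphi^3}.
\end{equation}
The geometric mean of \eqref{eq:short} and \eqref{eq:long} is $f^2\omega\le C/\varphi^2$. \hfill$\square$
\end{proof}

\subsection{Near-linear sampling for polynomial bases}

Let $V=\spn\{\psi_j:j\in\Lambda_{n,r}\}$. Starting from $p_0,\dots,p_{n+1}$, replace $p_0$ and $p_2$ by an orthonormal basis of their span that contains $\beta$. Call the resulting basis $\mathcal B$. Each univariate $\psi_j$ with $j<n$ is a combination of at most three elements of $\mathcal B$.

Let $\mathcal D_\alpha$ consist of the products $h_1\otimes\dots\otimes h_d$ with $h_k\in\mathcal H$ for $k\in\supp\alpha$ and $h_k\in\mathcal B$ otherwise, where at most $r$ of the latter factors differ from $\beta$. This system is orthonormal and its span contains $\partial^\alpha V$.

The points are drawn using three univariate probability densities:
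$$
\nu_0:=\beta^2\omega,\qquad\nu_1:=\frac1{\pi\varphi},\qquad\nu_2:=\frac{\min(n,\varphi^{-1})}{Z\varphi}.
$$
Here $Z=\int_0^\pi\min(n,1/\sin\theta)\,d\theta\le C\ln n$. To draw a point, choose uniformly and independently a multi-index $\alpha$ with $|\alpha|\le2$ and a set $U\subseteq[d]$ with $|U|\le r$. Then draw the coordinates independently: from $\nu_2$ on $\supp\alpha$, from $\nu_1$ on $U\setminus\supp\alpha$, and from $\nu_0$ elsewhere. Let $\rho_{\alpha,U}$ be this product density and $\rho$ the resulting mixture.

\begin{theorem}
\label{thm:poly}
Consider the Legendre or Chebyshev basis, with $V$, $\mathcal D_\alpha$, and $\rho$ as above, and assume \eqref{eq:stab}. Let $1\le s\le|\Lambda_{n,r}|$, $0<\varepsilon<1$, and
$$
S:=36\,J\,3^rL^2s,\qquad\Gamma:=\kappa^2d^4\,(50d/r)^r\,s\ln^4n.
$$
If
$$
m\ge C\,\Gamma\big(r\ln(dn)\ln^2\Gamma+\ln(2/\varepsilon)\big),
$$
then conclusions (a) and (b) of Proposition~\ref{prop:recovery} hold for $\Sigma=\Sigma_{s,n,r}$. In particular, for fixed $d$ and $\kappa$, Algorithm~\ref{alg} is $24\kappa$-optimal for $\Sigma_{s,n,d}$ with $m=O(s\ln^7n)$.
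\end{theorem}

\begin{proof}
Let $j\in\Lambda_{n,r}$. In $\partial^\alpha\psi_j$, at most two factors are differentiated, and each of them has at most $6L$ terms by Lemma~\ref{lem:wavelets}(i). At most $r$ of the other factors are not multiples of $\beta$, and each of those has at most three terms. Summing over $\alpha$ and over the $s$ active indices gives $\|\Theta v\|_0\le S$ on $\Sigma_{s,n,r}$.

The number of admissible sets $U$ is $D:=\sum_{l\le r}\binom dl\le(ed/r)^r$. By \eqref{eq:bernstein}, every $g\in\mathcal B$ satisfies $g^2\omega\le6\nu_1$. By Lemma~\ref{lem:wavelets}(ii), every $g\in\mathcal H$ satisfies $g^2\omega\le C\ln(n)\,\nu_2$. Given $h\in\mathcal D_\alpha$, let $U$ be the set of $k\notin\supp\alpha$ with $h_k\ne\beta$. Then
$$
h^2\omega\le C\,6^r\ln^2(n)\,\rho_{\alpha,U}\le C\,6^rJD\ln^2(n)\,\rho.
$$
Thus \eqref{eq:envelope} holds with $\kappa^2K^2S\le C\Gamma$, because $18e<50$. Finally, $M\le JD(n+1)^{r+2}$, so $\ln(eM)\le Cr\ln(dn)$. Proposition~\ref{prop:recovery} applies. For the last assertion, note that $s\le n^d$ implies $\ln\Gamma=O(\ln n)$. \hfill$\square$
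\end{proof}

\subsection{Lower sets in high dimension}

A lower set with $s$ elements may contain indices with $\log_2s$ nonzero entries. Theorem~\ref{thm:poly} therefore gives no bound for $\Sigma_s^{\rm low}$ that is polynomial in both $s$ and $d$. We obtain one by drawing all but two coordinates from $\nu_0$. From now on, the basis is Legendre or sine, and
$$
\gamma:=6\quad\text{(Legendre)},\qquad\gamma:=3\quad\text{(sine)}.
$$

\begin{theorem}
\label{thm:lower-sets}
Let $s\ge2$, $\Lambda:=\{j:\prod_k(j_k+1)\le s\}$, and $V=\spn\{\psi_j:j\in\Lambda\}$. Assume \eqref{eq:stab}, and let $S:=4Js$ and $0<\varepsilon<1$. There are explicit systems $\mathcal D_\alpha$ and a density $\rho$ such that conclusions (a) and (b) of Proposition~\ref{prop:recovery} hold for $\Sigma=\Sigma_s^{\rm low}$ whenever
$$
m\ge C\kappa^2d^4s^\gamma\big(\ln^4(\kappa ds)+\ln(2/\varepsilon)\big).
$$
\end{theorem}

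\begin{proof}
Every lower set with at most $s$ elements is contained in $\Lambda$, which is itself lower.

In the Legendre case, let $G_k$ be the orthonormal polynomials for $\nu_0=\frac{15}{16}(1-z^2)^2$. They are Gegenbauer polynomials with parameter $5/2$, so \cite[Sections~4.7 and~7.33]{Sze}
$$
\max_{[-1,1]}G_k^2=G_k(1)^2=\frac{2k+5}5\binom{k+4}4\le(k+1)^5.
$$
Let $h_{\alpha,j}$ be the product whose $k$-th factor is $p_{j_k}$ if $k\in\supp\alpha$ and $\beta G_{j_k}$ otherwise. For a set $T$ of multi-indices, let $T_\alpha$ be obtained by adding $0$ or $1$ to each coordinate in $\supp\alpha$, so that $|T_\alpha|\le4|T|$. In one variable,
$$
\psi_j\in\spn\{\beta G_k:k\le j\},\qquad\psi_j',\psi_j''\in\Pi_{j+1}.
$$
Hence, if $v$ is supported on a lower set $T$, then $\partial^\alpha v\in\spn\{h_{\alpha,j}:j\in T_\alpha\}$. Take $\mathcal D_\alpha=\{h_{\alpha,j}:j\in\Lambda_\alpha\}$. Let $\rho_\alpha$ be the product of $\nu_1$ on $\supp\alpha$ and $\nu_0$ elsewhere. Then $h^2\omega\le9s^5\rho_\alpha$ for $h\in\mathcal D_\alpha$.

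In the sine case, let $\mathcal D_\alpha$ consist of the normalized functions $\partial^\alpha\psi_j$ with $j\in\Lambda$, which are orthogonal. Let $\rho_\alpha$ be the product of $\omega$ on $\supp\alpha$ and $\nu_0$ elsewhere. The univariate bound $|\psi_j|\le(j+1)\beta$ gives $h^2\omega\le4s^2\rho_\alpha$.

In both cases, $\|\Theta v\|_0\le S$ on $\Sigma_s^{\rm low}$, and $\rho=J^{-1}\sum_\alpha\rho_\alpha$ satisfies \eqref{eq:envelope} with $K^2=9Js^{\gamma-1}$. An index in $\Lambda$ has at most $\log_2s$ nonzero entries, so $M\le4J(ds)^{\log_2s}$. Proposition~\ref{prop:recovery} gives the result. \hfill$\square$
\end{proof}

\section{Lower bounds}
\label{sec:lower}

Throughout this section $\mathcal L=-\Delta$. The decoder is an arbitrary measurable map, with no limit on its cost. We use Definition~\ref{def:optimal} only for solutions that are smooth on $\overline\Omega$.

\subsection{The exponents $6$ and $3$ are optimal}

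The mechanism is as follows. The lowest mode puts mass about $\delta^3$ within distance $\delta$ of the endpoints. Its $d$-fold product therefore barely changes if we cut out boundary layers slightly thinner than $d^{-1/3}$. On the other hand, about $d^{1/\gamma}$ modes suffice to concentrate inside such a layer. Concentrating in $r$ of the $d$ coordinates gives $\binom dr$ nearly sparse solutions with disjoint supports.

\begin{theorem}
\label{thm:sharp}
Consider the Legendre or sine basis, and fix $r\ge1$ and $C_0\ge1$. For all sufficiently large $d$ there is $s=d^{r/\gamma+o(1)}$ such that every method that is $C_0$-optimal for $\Sigma_s^{\rm low}$ and evaluates $F$ at no more than $m$ points, possibly adaptively, has
$$
m\ge\frac12\binom dr=s^{\gamma-o(1)}.
$$
Consequently, if $\gamma'<\gamma$, there are no constants $A,C_0,C_1$ such that $C_1d^As^{\gamma'}$ points suffice for $C_0$-optimality for all $d$ and $s$.
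\end{theorem}

\begin{proof}
All limits refer to $d\to\infty$, and constants may depend on $r$. Set
$$
\delta:=\frac{d^{-1/3}}{\ln d},\qquad\ell:=\lceil d^{1/\gamma}\ln^2d\rceil,\qquad B:=\ell^{\gamma/3},\qquad s:=(4\ell)^r.
$$
Then $1/\delta\le B=d^{1/3+o(1)}$.

\emph{Step 1: a concentrated expansion.} Define $\theta\in[0,\pi]$ by $z=\cos\theta$ in the Legendre case and by $\theta=\pi(z+1)/2$ in the sine case. In both cases, $\beta^2\,dz$ is a multiple of $\sin^{\gamma-1}\theta\,d\theta$, and
$$
\spn\{\psi_0,\dots,\psi_k\}=\{\beta\,q(\cos\theta):q\in\Pi_k\}.
$$
Let $\xi$ be the function $\beta\,(\sin(\ell\theta)/\sin\theta)^4$, normalized so that $\|\xi\|=1$. It lies in the span of the first $4\ell$ modes. The inverse inequalities for algebraic and trigonometric polynomials \cite{CHQZ} give $\|\xi^{(a)}\|\le CB^a$ for $a=1,2$.

Before normalization, the interval $\theta\le1/\ell$ contributes at least $c\ell^{8-\gamma}$ to the squared norm. The interval $[\theta_0,\pi-\theta_0]$ contributes at most $C\theta_0^{\gamma-8}$. The set $\{1-|z|\ge\delta\}$ lies in such an interval with $\theta_0=c\delta^{3/\gamma}$, and $\ell\theta_0\to\infty$. Hence
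\begin{equation}
\label{eq:tail}
\int_{1-|z|\ge\delta}\xi^2\omega\,dz\to0.
\end{equation}

\emph{Step 2: solutions with disjoint supports.} Take smooth cutoffs $\chi_1,\chi_2$ with values in $[0,1]$ and $|\chi_i^{(a)}|\le C\delta^{-a}$ for $a=1,2$. Require $\chi_1=1$ for $1-|z|\le\delta$ and $\chi_1=0$ for $1-|z|\ge2\delta$. Require $\chi_2=0$ for $1-|z|\le3\delta$ and $\chi_2=1$ for $1-|z|\ge4\delta$. Let $\tilde\xi:=\chi_1\xi$ and $\tilde\beta:=\chi_2\beta$. By \eqref{eq:tail} and the bound $\beta\le C(1-|z|)$,
\begin{gather}
\label{eq:cut1}
\langle\tilde\xi,\xi\rangle\to1,\qquad\langle\tilde\beta,\beta\rangle\ge1-C\delta^3,\\
\label{eq:cut2}
\|\tilde\xi^{(a)}\|\le CB^a,\qquad\|\tilde\beta'-\beta'\|^2\le C\delta,\qquad\|\tilde\beta''\|^2\le C/\delta.
\end{gather}
For $U\subseteq[d]$ with $|U|=r$, define
$$
v_U(z):=\prod_{k\in U}\xi(z_k)\prod_{k\notin U}\beta(z_k),\qquad u_U(z):=\prod_{k\in U}\tilde\xi(z_k)\prod_{k\notin U}\tilde\beta(z_k).
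$$
Then $v_U\in\Sigma_s^{\rm low}$. The functions $u_U$ are smooth, vanish on $\partial\Omega$, and have pairwise disjoint supports.

\emph{Step 3: the solutions are nearly sparse.} Restrict both products to any common subset of the coordinates. The two restricted products have norm at most one. By \eqref{eq:cut1}, their inner product is at least $(1-o(1))^r(1-C\delta^3)^d$, which tends to one because $d\delta^3\to0$. Their distance therefore tends to zero, uniformly in the subset.

Consider the $\binom{d-r}2$ derivatives $\partial_k\partial_l$ with distinct $k,l\notin U$. Each satisfies $\|\partial_k\partial_lv_U\|=\|\beta'\|^2$, so $\|v_U\|_H\ge cd$. By the preceding paragraph and \eqref{eq:cut2}, each also satisfies $\|\partial_k\partial_l(u_U-v_U)\|=o(1)$.

There are $O(1)$ second derivatives involving only coordinates in $U$, and their norms are $O(B^2)$ for both $u_U$ and $v_U$. The remaining $O(d)$ derivatives of order at most two have norms $O(B)$. Thus
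$$
\|u_U-v_U\|_H^2\le o(d^2)+O(B^4+dB^2)=o(d^2).
$$
For large $d$, it follows that $C_0\,\sigma(\pm u_U,\Sigma_s^{\rm low})<\|u_U\|_H$.

\emph{Step 4: counting.} Run the method on $F=0$, and let $\pi_U$ be the probability that it evaluates $F$ somewhere in $\supp u_U$. Since the supports are disjoint, $\sum_U\pi_U\le m$. Whenever this run misses $\supp u_U$, the runs for $u_U$ and $-u_U$ with the same random seed see only zeros and return the same output. By Step 3, that output cannot be successful for both solutions. The two success probabilities thus sum to at most $1+\pi_U$. They also sum to at least $3/2$, so $\pi_U\ge1/2$ and $m\ge\frac12\binom dr$.

Finally, a bound $m\le C_1d^As^{\gamma'}$ would imply $r\le A+r\gamma'/\gamma$. For $\gamma'<\gamma$, this fails when $r$ is large. \hfill$\square$
\end{proof}

\begin{remark}
The functions $v_U$ also belong to $\Sigma_{s,4\ell,r}$. For the Legendre basis and fixed $r$, the factor $d^{r+4}$ in Theorem~\ref{thm:poly} therefore cannot be replaced by a power of $d$ smaller than $d^{5r/6}$.
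\end{remark}

\subsection{Subsampling the Gauss grid is not enough}

The density $\nu_2$ puts mass of order $1/\ln n$ within distance $n^{-2}$ of the endpoints, whereas the Gauss nodes put mass $O(1/n)$ there. The next result shows that points at this scale are indispensable.

\begin{theorem}
\label{thm:gauss}
Consider the Legendre basis with $d=2$. For each $C_0\ge1$ there are $A$ and $n_0$ such that the following holds for $n\ge n_0$ and $1\le s\le\sqrt n$. If a method chooses its points independently of $F$ and is $C_0$-optimal for $\Sigma_{s,n,2}$, then the expected number of its points in
$$
\mathcal S:=\{z\in\overline\Omega:\varphi(z_1)\le A/n\}
$$
is at least $s/20$. In particular, $m\ge c(C_0)\,sn$ if the points are drawn from the product Chebyshev density or uniformly from the $n\times n$ Gauss--Legendre grid.
\end{theorem}

\begin{proof}
Let $f=f_n$ be as in Example~\ref{ex:parallel}. By \eqref{eq:fj} and \eqref{eq:bernstein},
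$$
|f^{(a)}|\le Cn^{a-3/2}\varphi^{1/2-a},\quad a=0,1,2.
$$
Let $2\le A\le n$. Take a smooth cutoff $\chi$ with $\chi=1$ for $\varphi\le A/(2n)$, $\chi=0$ for $\varphi\ge A/n$, and $|\chi^{(a)}|\le C(n/A)^{2a}$. In the transition region, $|\chi^{(a)}|\le C(n/\varphi)^a$. Hence $g:=(1-\chi)f$ obeys the same pointwise bounds as $f$ and vanishes for $\varphi\le A/(2n)$. Integration gives
$$
\|g\|\le Cn^{-3/2},\qquad\|g'\|\le Cn^{-1/2},\qquad\|g''\|\le Cn/\sqrt A.
$$

For $w\in W:=\spn\{\psi_0,\dots,\psi_{s-1}\}$, the inverse inequality and $s\le\sqrt n$ yield $\|w^{(a)}\|\le Cn^a\|w\|$. Therefore
$$
\|g\otimes w\|_H\le C\big(n/\sqrt A+\sqrt n\big)\|w\|,\qquad\|f\otimes w\|_H\ge n\|w\|/\sqrt2.
$$
Set $\tau:=1/(100C_0)$, and recall that $f\otimes w\in\Sigma_{s,n,2}$. If $A$ and $n_0$ are large enough, the space $\mathcal Y:=\{(\chi f)\otimes w:w\in W\}$ has dimension $s$ and
$$
\sigma(u,\Sigma_{s,n,2})\le\tau\|u\|_H,\quad\forall u\in\mathcal Y.
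$$
All its elements are supported in $\mathcal S$.

Suppose that the expected number of points in $\mathcal S$ is less than $s/20$. Draw $u$ from the standard Gaussian distribution on $(\mathcal Y,\|\cdot\|_H)$. By Markov's inequality, each of the following events has probability at least $9/10$: at most $s/2$ points lie in $\mathcal S$, and $\|u\|_H^2\le10s$.

Condition on a random seed for which the first event holds. The elements of $\mathcal Y$ whose Laplacian vanishes at all the points form a subspace of dimension $k\ge s/2$. Let $P$ be the $H$-orthogonal projection onto it. Then $Pu$ is a standard Gaussian vector independent of the data, and hence of $\hat u$. If the second event holds and the method succeeds, then
$$
\|Pu-P\hat u\|_H\le C_0\tau\sqrt{20k}.
$$
A ball of radius $t\sqrt k$ in $\mathbb R^k$ has standard Gaussian measure at most $(\sqrt e\,t)^k$. The last inequality therefore has probability at most $(\sqrt{20e}/100)^k\le1/10$. Averaged over $u$, the success probability is at most $3/10$, contradicting Definition~\ref{def:optimal}.

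For both distributions in the last assertion, a point lies in $\mathcal S$ with probability at most $CA/n$. For the Gauss nodes $\cos\theta_i$, this follows from symmetry and the bound $\theta_i\ge(i-\frac12)\pi/(n+\frac12)$ in \cite[Theorem~6.21.2]{Sze}. \hfill$\square$
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

For Dirichlet problems on the cube with an $H^2$ a priori estimate, compressive collocation extends to the Legendre and Chebyshev bases. In fixed dimension, a number of points nearly linear in $s$ matches the best $s$-term error in the corresponding $H^2$ norm, up to a constant and with fixed probability. The method uses points graded toward the boundary and promotes sparsity of the derivatives in a wavelet basis on the mode numbers.

On lower sets, the exponential dependence of the number of points on $d$ can be removed. Among bounds polynomial in $d$, the optimal exponent of $s$ is $6$ for the Legendre basis and $3$ for the sine basis. The lower bounds concern the guarantee of Definition~\ref{def:optimal}. They do not exclude smaller point sets for exactly sparse solutions or for error bounds involving $\ell^1$ tails.

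We have not optimized the logarithmic factors or the factor $d^4$, and we have not tested the method numerically. The convex program ranges over the whole trial space, whose dimension is $n^d$ for the tensor product set and up to quasi-polynomial in $s$ and $d$ for lower sets. Finding a decoder whose cost is comparable to the number of points is a natural next problem.

\end{document}
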